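# What Almost All Groups Know

Claude

*Autonomous unpublished manuscript*

### Limit laws for distributed and field knowledge

**Abstract.** We study the probability that a formula of individual, common, distributed and field knowledge holds in a uniformly random similarity model with $k$ agents, $m$ abilities and $\lceil 2^{\rho m}\rceil$ states. For fixed $k$ and every rate $\rho>0$, this probability converges as $m\to\infty$, both for truth at a given state with a given valuation and for validity in the model. For each formula, the limits are 0 or 1 outside a computable finite set of rational rates. At those rates they are Gaussian measures of finite unions of cones, and with two agents they can already be transcendental. For truth at a state, we determine exactly where the zero–one law fails. With individual and distributed knowledge it fails at the rationals in $[\frac12,1-2^{-k}]$. With individual and field knowledge it fails at the rationals in the mirror image $[2^{-k},\frac12]$.

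## 1 Introduction

We first pose the question and state the answers (Section 1.1), and then relate them to earlier limit laws (Section 1.2).

### 1.1 Knowledge in a typical group

Suppose that Alice and Bob each master a random half of a long list of subjects. Between them they cover about three quarters of the list, and they share about one quarter. In the similarity models of Liang and Wáng [9], such sets of abilities determine individual, distributed and field knowledge. The formulas true in all these models are axiomatized in [9], and their complexity is studied in [10]. We ask which formulas are true in *almost all* of them.

Fix $k$ agents, and choose uniformly a similarity model with $m$ abilities and $\lceil 2^{\rho m}\rceil$ states. The *rate* $\rho$ is the number of bits of uncertainty per ability. Each ability excludes about half of the states, so an agent typically knows a true fact if $\rho<\frac12$ and does not if $\rho>\frac12$. Nested knowledge is harder to predict, because a step along a dense relation can reach one of the rare states that have a successor in a sparse relation.

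We prove the following as $m\to\infty$. Formulas are evaluated at a fixed state at which their variables are true.

1. The probability of every formula converges at every rate. The limit is 0 or 1 outside a finite set of rational rates, which can be computed from the formula. The same holds for validity in the model (Theorem 3.18).
2. For each of the eight languages of [9], we find all rates at which the zero–one law for truth fails. The reflection $\rho\mapsto1-\rho$ exchanges the answers for distributed and for field knowledge (Theorem 4.2). This gives a quantitative sense to the duality proposed in [9].
3. At rate $\frac12$, the probability that Alice knows that she knows that Bob knows $p$ tends to the transcendental number $\frac12+\frac{1}{2\pi}\arctan\frac12\approx0.574$ (Proposition 4.3).

The first two results also hold for reflexive models, in which knowledge is veridical. So does the third, with a different formula. As in [9], transitivity is not assumed.

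### 1.2 Limit laws for weighted models

The zero–one law for first-order logic [5] yields one for modal validity in uniformly random Kripke models. Halpern and Kapron [6] axiomatized the resulting validities. The law fails for frames [8], and other classes of models and frames have been studied since [15, 17].

In our setting the accessibility relations on $n$ states have densities of the form $n^{-\alpha}$. The closest earlier work is therefore that of Shelah and Spencer on the random graph $G(n,n^{-\alpha})$. For $0<\alpha<1$, first-order logic has a zero–one law at irrational $\alpha$ and no convergence law at rational $\alpha$. A single sentence can have infinitely many critical exponents [14, 16]. Lynch [11] proved convergence for sparser graphs. Baldwin and Shelah [2] treat several relations under a linear independence condition on the exponents, and Brody and Laskowski [4] study exponents that approach a rational. For least fixed-point logic, the zero–one law fails even at irrational exponents [13]. The recent convergence laws of [1] concern densities that are constant or of order $1/n$.

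These results do not cover similarity models. Their relations are correlated, and their exponents are random, with commensurable means. Common knowledge is also not first-order definable. We nevertheless obtain convergence at the rational rates, and only finitely many critical rates for each formula.

We take the dimension count for extensions, and the notion of a safe extension, from [14, 16]. The main new step is to replace the random model by a tree that depends on only finitely many linear inequalities between numbers of abilities. Section 2 defines the logics and the random models. Section 3 constructs the tree and proves convergence. Section 4 determines the critical rates. Three auxiliary lemmas are proved in the appendices.

## 2 Logics

### 2.1 Syntax

Let $\mathsf{Ag}$ be a fixed set of $k\ge1$ agents. A *group* is a nonempty subset of $\mathsf{Ag}$.

**Definition 2.1 (languages [9]).** The language $\mathcal{ELCDF}$ is given by
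$$\varphi::=p\mid\neg\varphi\mid(\varphi\to\varphi)\mid K_a\varphi\mid C_G\varphi\mid D_G\varphi\mid F_G\varphi,$$
where $p$ is a propositional variable, $a$ an agent and $G$ a group. Dropping some of the letters $\mathcal{C,D,F}$, together with their operators, gives seven sublanguages.

We call $K_a$, $D_G$ and $F_G$ the *basic operators*, and write $\hat O$ for $\neg O\neg$.

### 2.2 Semantics

**Definition 2.2 (similarity models [9]).** A *similarity model* is a tuple $M=(W,A,E,C,\nu)$. Here $W$ is a nonempty set of states, $A$ is a set of abilities, $E:W\times W\to\wp(A)$ is an edge function, $C:\mathsf{Ag}\to\wp(A)$ is a capability function, and $\nu$ assigns a set of variables to each state. We require that $E(s,t)=E(t,s)$, and that $E(s,t)=A$ only if $s=t$. The model is *reflexive* if $E(s,s)=A$ for all $s$.

The operators $K_a$, $D_G$ and $F_G$ *use* the abilities in $C(a)$, $\bigcup_{a\in G}C(a)$ and $\bigcap_{a\in G}C(a)$, respectively. A basic operator *accesses* $t$ from $s$ if all the abilities it uses lie in $E(s,t)$. The operator $C_G$ accesses the states reached by one or more steps of the operators $K_a$ with $a\in G$. A formula $O\psi$ is true at $s$ if $\psi$ is true at every state that $O$ accesses from $s$. The other clauses are standard, and $M\models\varphi$ means that $\varphi$ is true at all states.

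### 2.3 Random models

Let $\mathsf P$ be a finite set containing the variables under discussion. A *colour* is a subset of $\mathsf P$.

**Definition 2.3 (random models).** Let $M$ be uniformly distributed over the similarity models with $W=\{1,\dots,n\}$, $A=\{1,\dots,m\}$ and $\nu:W\to\wp(\mathsf P)$. Put
$$\mu_{n,m}(\varphi)=\Pr[M,1\models\varphi\mid\nu(1)=\mathsf P],\qquad \mu^{\rm val}_{n,m}(\varphi)=\Pr[M\models\varphi].$$
This is the *plain case*. In the *reflexive case*, $M$ ranges over reflexive models only.

Other valuations at state 1 reduce to this one by negating variables. Unless a case is specified, our statements hold in both.

Write $L=\log_2n$. A sequence $n=n(m)$ has *rate* $\rho>0$ and *shift* $\sigma\in\mathbb R$ if
$$L=\rho m+\sigma\sqrt m+o(\sqrt m).$$
For example, $\lceil2^{\rho m}\rceil$ has shift 0. We write *whp* for "with probability tending to 1".

The number of abilities used by a basic operator $O$ is binomial with parameters $m$ and $\theta(O)$. We call $\theta(O)$ the *share* of $O$:
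$$\theta(K_a)=\tfrac12,\qquad\theta(D_G)=1-2^{-|G|},\qquad\theta(F_G)=2^{-|G|}.$$

**Example 2.4.** Suppose $O$ uses $w<m$ abilities. The number of $\neg p$-states it accesses from state 1 is binomial with mean $\Theta(2^{L-w})$. At shift 0, therefore, $\mu_{n,m}(Op)$ tends to $1$, $\frac12$ or $0$ according as $\rho$ is less than, equal to or greater than $\theta(O)$.

## 3 Convergence

Until Theorem 3.18, $n$ and $m$ tend to infinity in an arbitrary way.

### 3.1 Labelled graphs and safe branches

For $T\subseteq\mathsf{Ag}$, let $A_T$ be the set of abilities held by exactly the agents in $T$, and let $x_T=|A_T|$. A *label* is a set $\ell$ of groups. Its *weight* is $w(\ell)=\sum_{T\in\ell}x_T$. The labels of the basic operators are
$$\ell(K_a)=\{T:a\in T\},\quad\ell(D_G)=\{T:T\cap G\ne\emptyset\},\quad\ell(F_G)=\{T:G\subseteq T\}.$$
Thus $O$ uses exactly the abilities in the sets $A_T$ with $T\in\ell(O)$.

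**Definition 3.1 (graphs).** A *graph* has coloured nodes and labelled undirected edges. Loops are allowed and parallel edges are not. The operator $[\ell]$ accesses neighbours along edges whose labels include $\ell$. A *$G$-walk* is a walk of positive length in which each label includes $\ell(K_a)$ for some $a\in G$. The operator $C_G$ accesses the ends of $G$-walks.

We regard $M$ as the complete graph with loops in which the edge $st$ has the label
$$\lambda(s,t)=\{T\ne\emptyset:A_T\subseteq E(s,t)\}.$$
Then a basic operator $O$ is $[\ell(O)]$, and $[\emptyset]$ is the universal modality of $M$. In other graphs, $[\emptyset]$ ranges over neighbours only.

Fix a formula $\varphi$ built with the operators $[\ell]$ and $C_G$. A *variant* of $\varphi$ is obtained by replacing some, possibly none, of the operators $C_G$ by $[\emptyset]$. In the reflexive case we then also replace each subformula $O\psi$ by $\psi\wedge O\psi$, and delete the loops of $M$. These last two changes together preserve truth.

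Let $d$ bound the number of subformulas of every variant. Put $\kappa=2^{d2^d}$, and fix $N\ge\kappa^{(d+1)(\kappa+1)}$.

**Definition 3.2 (regularity).** Let $\mathcal H$ be the finite set of linear forms
$$jL-w(\ell_1)-\dots-w(\ell_i)\qquad(1\le j\le2N,\ 0\le i\le2N)$$
in $L$ and the $x_T$. Put $\gamma=L^{1/3}$. The capability function is *regular* if all $2^k$ sets $A_T$ are nonempty and $|h|\ge\gamma$ for every $h\in\mathcal H$.

**Lemma 3.3.** *Whp the capability function is regular.*

*Proof.* Each ability falls independently into a uniformly chosen $A_T$, so whp none of these sets is empty. Write $h=jL-\sum a_Tx_T$, where $0\le a_T\le2N$ and $a_\emptyset=0$. If all $a_T$ vanish or $m\le L/(4N)$, then $h\ge L/2$. Otherwise $\sum a_Tx_T$ is a sum of $m$ independent copies of a fixed nonconstant variable, and $\gamma=o(\sqrt m)$. The central limit theorem then gives $\Pr[|h|<\gamma]\to0$. ∎

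Through Lemma 3.16 we condition on a regular $C$. All estimates are uniform in $C$. The symbol $\Lambda$ denotes a factor $L^{O(1)}$, which may change between occurrences. Note that $\Lambda2^{-\gamma}\to0$.

Exactly $2^{x_\emptyset}\prod_{\emptyset\ne T\notin\ell}(2^{x_T}-1)$ subsets of $A$ give the label $\ell$, and Definition 2.2 excludes at most one of them. The labels of different edges are therefore independent, with
$$\Pr[\lambda(s,t)=\ell]=\Theta(2^{-w(\ell)}).\tag{1}$$

An edge has the weight of its label. A label or edge is *heavy* if its weight exceeds $L$, and *light* otherwise.

If $\ell(K_a)$ is light, the edges with that label occur with probability $\Omega(2^\gamma/n)\gg(\log n)/n$. Whp they connect all states [3], and then $C_G$ is the universal modality whenever $a\in G$. After passing to a variant of $\varphi$, we may therefore assume:

> $(\dagger)$ For each $C_G$ occurring in $\varphi$, all edges of $G$-walks are heavy.

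Let $\Sigma$ be the set of subformulas of this variant.

For a finite forest $Q$ with $|Q|$ nodes, put
$$\delta(Q)=L|Q|-\sum_{e\in Q}w(e).$$
The *gain* of a finite tree is $g(Q)=\delta(Q)-L=\sum_{e\in Q}(L-w(e))$. A *rooted subtree* is a subtree containing the root. A *branch* is a rooted tree whose root is uncoloured and has exactly one child. We write $X+_vB$ for the graph $X$ with the branch $B$ attached by identifying its root with $v$.

**Definition 3.4 (safety).** A finite branch is *safe* if

1. $\delta(Q)>0$ for each of its subtrees $Q$, and
2. $g(Q)>0$ for each of its rooted subtrees $Q$ with at least one edge.

Let $\mathcal S$ be the set of safe branches with at most $N$ nodes, up to isomorphism.

Every safe branch begins with a light edge. For members of $\mathcal S$, regularity makes the quantities in Definition 3.4 at least $\gamma$.

**Definition 3.5 (completion).** To obtain the *completion* $X^*$ of a graph $X$, attach a countable infinity of copies of each member of $\mathcal S$ at every node. Do the same at all new nodes, and continue forever.

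For $S\in\mathcal S$ there is an isomorphism
$$(X+_vS)^*\cong X^*\quad\text{fixing }X.\tag{2}$$
Let $o_c$ be a single node of colour $c$ without a loop. We shall show that almost every state of colour $c$ agrees on $\Sigma$ with the root of the tree $o_c^*$.

### 3.2 Reduction to bounded branches by pumping

The first lemma is a version of the usual finite-index property behind tree automata. Its proof is in Appendix A.

**Lemma 3.6 (kinds).** *Branches, finite or infinite, can be divided into at most $\kappa$ kinds with the following property. Suppose two graphs arise from $X$ by attaching branches, and at each node of $X$ the same set of kinds is attached in both. Then they agree on $\Sigma$ at every node of $X$.*

The *pieces* of a tree are the components that remain when its light edges are deleted. A tree $Q'$ *contracts to* $Q$ if contracting some heavy edges of $Q'$, possibly none, gives $Q$. Contraction preserves roots and ignores colours.

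**Definition 3.7 (tameness).** A locally finite branch $Z$ with finite pieces is *tame* if, whenever a finite rooted subtree of $Z$ contracts to a branch $B$ with at most $N$ nodes, $B$ is safe.

**Lemma 3.8 (absorption).** *If $Z$ is tame, then $(X+_vZ)^*$ and $X^*$ agree on $\Sigma$ at every node of $X$.*

*Proof.* By $(\dagger)$, each modal step crosses at most one light edge. By induction on modal depth, truth at nodes of $X$ depends only on the part of the graph reachable across at most $d$ light edges. We may thus cut each path from the root of $Z$ just before its $(d+1)$th light edge. The remaining branch is finite.

For a non-root node $y$, let $Z_y$ be the branch consisting of the edge into $y$ and everything below $y$. By the kind of $y$ we mean the kind of $Z_y$ completed at its non-root nodes. Perform the following operations for as long as possible.

- If two siblings $y,y'$ have the same kind, delete $Z_{y'}$.
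- If $y$ and a proper descendant $y'$ have the same kind, and all edges from the parent of $y$ down to $y'$ are heavy, replace $Z_y$ by $Z_{y'}$.

Each operation reduces the size of the branch. By Lemma 3.6, it preserves truth at the nodes of $X$ in the completion. It amounts to passing to a rooted subtree and contracting heavy edges, so some finite rooted subtree of $Z$ contracts to the final branch $B$.

In $B$, each node has at most $\kappa$ children. A descending path has at most $d$ light edges and at most $\kappa$ consecutive heavy edges. Hence $|B|\le N$. Tameness gives $B\in\mathcal S$, and (2) finishes the proof. ∎

### 3.3 Counting trees in the random model

Common knowledge follows heavy paths of unbounded length. To control them, we first expose the heavy edges of $M$. The components of the graph they form on $W$ are called *islands*. For a finite tree $P$ with only heavy edges, let $V_P$ be the set of islands containing a subtree that contracts to $P$.

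**Lemma 3.9 (islands).** *Whp all islands are trees with at most $L$ nodes, and $|V_P|\le L2^{\delta(P)}$ whenever $|P|\le2N$.*

*Proof.* By (1), an edge is heavy with probability at most $\varepsilon/n$, where $\varepsilon=O(2^{-\gamma})$. The expected number of heavy cycles and loops is at most $\sum_{j\ge1}\varepsilon^j=o(1)$. By Cayley's formula, the expected number of heavy trees with $j=\lfloor L\rfloor+1$ nodes is at most $ne^j\varepsilon^{j-1}=o(1)$.

Up to isomorphism, at most $2^{O(|P|+i)}$ trees $P'$ give $P$ by contraction of $i$ heavy edges. Each has $\delta(P')\le\delta(P)-i\gamma$. Hence
$$\mathbb E|V_P|\le\sum_{i\ge0}2^{O(|P|+i)}\,2^{\delta(P)-i\gamma}=O(2^{\delta(P)}).$$
Apply Markov's inequality to the finitely many $P$. ∎

**Definition 3.10 (patterns).** A *pattern* $H$ is a finite multigraph, possibly with loops, whose edges have light labels and whose nodes $u$ carry trees $P_u$ with only heavy edges. The trees have at most $2N$ nodes in total. The trees and the multigraph together have at most $2N$ edges. For a set $J$ of nodes, put
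$$\delta(J)=\sum_{u\in J}\delta(P_u)-\sum_{e\text{ inside }J}w(e),$$
and write $\delta(H)$ when $J$ contains all nodes.

A *copy* of $H$ is an injective choice of islands $I_u\in V_{P_u}$ such that the edges of $H$ can be sent to distinct edges of $M$ that have the same labels and join the corresponding islands.

**Lemma 3.11.** *Whp the following hold for every pattern $H$ (proof in Appendix B).*

1. *$H$ has at most $\Lambda2^{\delta(H)}$ copies.*
2. *For each node $r$ and island $I$, at most $\Lambda2^{\delta(H)-\min_{J\ni r}\delta(J)}$ copies have $I_r=I$.*

If $H$ has a copy, so does each induced subpattern. Clause 1 and regularity then give
$$\delta(J)>0\quad\text{for every nonempty set }J\text{ of nodes of }H.\tag{3}$$

Modal formulas also detect trees that are folded in the model, so we must count maps that are not injective.

**Definition 3.12 (realizations).** An *immersion* of a tree in $M$ is a label-preserving map under which distinct neighbours of any node have distinct images. A *realization* of $Q$ is an immersion of a finite tree that contracts to $Q$. Its *trace* assigns to each piece of $Q$ the island into which the corresponding piece is sent.

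**Lemma 3.13.** *Whp the following hold for every tree $Q$ with at most $2N$ nodes.*

1. *If $Q$ has a realization, then all its subtrees have positive $\delta$.*
2. *The realizations of $Q$ have at most $\Lambda2^{\delta(Q)}$ traces.*
3. *If $Q$ is rooted, then for each island $I$, at most $\Lambda2^{g(Q)-\min g(Q_0)}$ traces send the piece of the root to $I$. The minimum is over all rooted subtrees $Q_0$, including the root alone.*

*Proof.* Assume the conclusions of Lemmas 3.9 and 3.11. A realization determines a pattern $H$ together with a copy of it. The nodes of $H$ are the islands met, and its edges are the light edges of $M$ that are used. The tree $P_u$ is a piece of $Q$ with least $\delta$ among those sent to $u$. Since there are boundedly many patterns and maps from pieces to their nodes, it suffices to count copies of each such $H$.

Let $c_u$ be the number of pieces sent to $u$, and $c_e$ the number of light edges sent to $e$. We claim that $c_e\le c_u$ if $e$ has an endpoint $s$ in $u$. Each edge sent to $e$ has an endpoint sent to $s$. By the definition of an immersion, no two such edges share that endpoint. An immersion of a tree in a forest is injective, so each piece contains at most one node sent to $s$. This proves the claim.

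For a set $J$ of nodes of $H$, let $Q_J$ be the subforest of $Q$ induced by the pieces sent into $J$. Put $J_i=J\cup\{u:c_u\ge i\}$, so that $J_1$ contains all nodes. Then
$$\delta(Q)-\delta(Q_J)\ \ge\ \sum_{u\notin J}c_u\delta(P_u)-\sum_{e\text{ not inside }J}c_ew(e)\ \ge\ \sum_{i\ge1}\bigl(\delta(J_i)-\delta(J)\bigr).\tag{4}$$
For the second inequality, note that the last sum counts a node $u\notin J$ exactly $c_u$ times. It subtracts the weight of an edge $e$ not inside $J$ exactly $\min\{c_u:u\in e\setminus J\}\ge c_e$ times.

Take $J=\emptyset$. By (3) and (4), $\delta(Q)\ge\delta(H)>0$. Subtrees of $Q$ also have realizations, so clause 1 follows. Clause 2 follows from Lemma 3.11(1).

For clause 3, let $r$ be the image of the piece of the root, and choose $J\ni r$ with least $\delta(J)$. All terms of the last sum in (4) are then nonnegative. Let $Q_0$ be the component of the root in $Q_J$. The other components have positive $\delta$ by clause 1, so
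$$\delta(H)-\delta(J)\le\delta(Q)-\delta(Q_J)\le g(Q)-g(Q_0).$$
Now apply Lemma 3.11(2). ∎

An *embedding of $S$ at $s$* is an injective immersion of the branch $S$ that sends its root to $s$ and preserves the colours of the other nodes.

**Lemma 3.14.** *Whp every $S\in\mathcal S$ has at least $2^{g(S)}/\Lambda$ embeddings at every state (proof in Appendix B).*

Let $\tilde M_s$ be the tree of walks from $s$ that never use the same edge twice in succession, with the inherited colours and labels. The map sending a walk to its endpoint is a *covering*: it preserves colours and labels, and is bijective on the edges at each node. Coverings are bounded morphisms, so they preserve truth.

An embedding at $s$ lifts uniquely to $\tilde M_s$ with its root at the root. Its *side branches* are the branches of $\tilde M_s$ that leave the lifted copy at its non-root nodes. The state $s$ is *typical* if all branches at the root of $\tilde M_s$ are tame.

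**Lemma 3.15 (genericity).** *Whp:*

1. *every $S\in\mathcal S$ has, at every state, an embedding whose side branches are all tame;*
2. *all but $o(n)$ states are typical.*

*Proof.* The tree $\tilde M_s$ is locally finite, and its pieces are finite by Lemma 3.9. Suppose one of its branches is not tame. Then a finite rooted subtree of that branch contracts to an unsafe branch $B$ with $|B|\le N$. By Lemma 3.13(1), it is the second safety condition that fails. Replace $B$ by a minimal rooted subtree violating that condition. Then
$$g(B)\le-\gamma,\qquad g(B)\le g(B_0)\ \text{ for every rooted subtree }B_0\text{ of }B.\tag{5}$$

(1) Suppose an embedding $f$ of $S$ at $s$ has a side branch at $v$ that is not tame. Then, for some $B$ satisfying (5), the tree $Q=S+_vB$ has a realization extending $f$.

Let $Q_0$ be a rooted subtree of $Q$, and put $S_0=Q_0\cap S$. If $v\notin Q_0$, then
$$g(Q)-g(Q_0)=g(S)-g(S_0)+g(B)\le g(S)-\gamma.$$
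If $v\in Q_0$, then $S_0$ has an edge, so $g(S_0)\ge\gamma$. By (5),
$$g(Q)-g(Q_0)\le g(S)-g(S_0)\le g(S)-\gamma.$$
Lemma 3.13(3) therefore allows at most $\Lambda2^{g(S)-\gamma}$ traces. Each trace is compatible with at most $L^N$ maps $f$, and there are boundedly many pairs $(v,B)$. So at most $\Lambda2^{g(S)-\gamma}$ embeddings have a side branch that is not tame. Lemma 3.14 provides more embeddings than this.

(2) If $s$ is not typical, some $B$ satisfying (5) has a realization with its root at $s$. By Lemma 3.13(2), there are at most $\Lambda n2^{-\gamma}$ traces of such realizations. Each accounts for at most $L$ states $s$. ∎

### 3.4 Proof of the limit laws

**Lemma 3.16 (Truth Lemma).** *Whp, for all $\psi\in\Sigma$:*

1. *for every state $s$, $M,s\models\psi$ iff $M^*,s\models\psi$;*
2. *for every typical state $s$ of colour $c$, $M,s\models\psi$ iff $\psi$ is true at the root of $o_c^*$.*

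*Proof.* Assume the conclusions of Lemma 3.15.

(1) We use induction on $\psi$. The atomic and Boolean cases are immediate.

Case $\psi=C_G\chi$. Attached branches begin with light edges. By $(\dagger)$, a $G$-walk from $s$ in $M^*$ stays in $M$, and the induction hypothesis applies.

Case $\psi=[\ell]\chi$. The induction hypothesis handles the neighbours of $s$ that lie in $M$. Suppose that $\chi$ is false in $M^*$ at an accessed neighbour $u$ outside $M$. Then $u$ is the child of the root in a copy of some $S\in\mathcal S$ attached at $s$. Choose an embedding $f$ of $S$ at $s$ with tame side branches, and put $t=f(u)$. The operator $[\ell]$ accesses $t$ from $s$. By the induction hypothesis, it suffices to show that $\chi$ is false at $t$ in $M^*$.

Let $X$ be $\tilde M_s$ with a new copy of $S$ attached at the root. Write $u'$ for the child of the root in the new copy, and $t'$ for the child of the root in the lift of $f$. By (2), $X^*\cong\tilde M_s^*$. Hence there is a covering $X^*\to M^*$ that sends $u'$ to $u$ and $t'$ to $t$.

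Delete the finitely many side branches of $f$ from $X$, one at a time. By Lemma 3.8, this preserves the truth values at $u'$ and $t'$ in the completion. The remaining graph has two identical branches $S$ at its root. An automorphism of its completion therefore exchanges $u'$ and $t'$. So $u$ and $t$ agree on $\chi$ in $M^*$.

(2) By clause 1 and the covering $\tilde M_s^*\to M^*$, we may evaluate $\psi$ at the root of $\tilde M_s^*$. Lemma 3.8 lets us delete the finitely many branches at the root of $\tilde M_s$, which leaves $o_c^*$. ∎

**Theorem 3.17.** *From an $\mathcal{ELCDF}$-formula $\varphi$ one can compute finitely many forms $jL-\sum_{T\ne\emptyset}a_Tx_T$, with integers $j\ge1$ and $a_T\ge0$, and two Boolean functions of their signs, such that the following hold whp as $n,m\to\infty$:*

1. *none of the forms vanishes;*
2. *if $\nu(1)=\mathsf P$, the first function gives the truth value of $\varphi$ at state 1;*
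3. *the second function tells whether $M\models\varphi$.*

*Proof.* Choose $N$ large enough for both $\varphi$ and $[\emptyset]\varphi$, and take the forms $\mathcal H$. Clause 1 follows from Lemma 3.3.

The signs determine the heavy labels, the variants used for $(\dagger)$, and the set $\mathcal S$. They therefore determine the truth values of these variants at the root of $o_{\mathsf P}^*$. To compute the values, attach one copy of each branch in place of infinitely many, which gives a bisimilar tree. Then cut each path before its $(d+1)$th light edge. The result is finite because safe branches begin with light edges.

By Lemma 3.15(2) and symmetry between the states, state 1 is typical whp. Lemma 3.16 gives clause 2. Whp a positive proportion of states have colour $\mathsf P$, so one of them is typical. Applying Lemma 3.16 to $[\emptyset]\varphi$ at that state gives clause 3. ∎

**Theorem 3.18 (convergence).** *Let $\varphi$ be an $\mathcal{ELCDF}$-formula, and let $n(m)$ have rate $\rho>0$ and shift $\sigma$.*

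1. *Both $\mu_{n,m}(\varphi)$ and $\mu^{\rm val}_{n,m}(\varphi)$ converge as $m\to\infty$. The limits depend on the sequence only through $\rho$ and $\sigma$.*
2. *Each limit is 0 or 1 unless $\rho$ belongs to a finite set of rationals computable from $\varphi$.*
3. *Each limit has the form $\Pr[\xi\in U]$. Here $\xi=(\xi_T)_{T\ne\emptyset}$ is a centred Gaussian vector with variances $2^{-k}-4^{-k}$ and covariances $-4^{-k}$, and $U$ is a finite union of polyhedra. For $\sigma=0$, these are cones with rational defining inequalities.*

*Proof.* Put $z_T=(x_T-2^{-k}m)/\sqrt m$. By the central limit theorem, $(z_T)_{T\ne\emptyset}$ converges in distribution to $\xi$. This vector is nondegenerate, since the eigenvalues of its covariance matrix are among $2^{-k}$ and $4^{-k}$.

For a form $h$ from Theorem 3.17, put $\rho_h=\sum a_T/(j2^k)$. Then
$$h=j(\rho-\rho_h)m+\Bigl(j\sigma-\sum a_Tz_T+o(1)\Bigr)\sqrt m.$$
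If $\rho\ne\rho_h$, then whp $h$ has the sign of $\rho-\rho_h$. If $\rho=\rho_h$, some $a_T$ is nonzero, so the hyperplane $\sum a_T\xi_T=j\sigma$ has probability 0. The signs of these forms thus converge jointly in distribution to the signs of $j\sigma-\sum a_T\xi_T$. All three clauses now follow from Theorem 3.17, with $\{\rho_h:h\in\mathcal H\}$ as the exceptional set. ∎

## 4 Critical Rates

In this section the shift is 0, and $\mu_\rho(\varphi)$ denotes the limit of $\mu_{n,m}(\varphi)$. A rate $\rho$ is *critical* for a language if $0<\mu_\rho(\varphi)<1$ for some formula $\varphi$ of that language.

### 4.1 Duality of distributed and field knowledge

Let $O_1,\dots,O_j$ be basic operators. Enlarging $\mathsf P$ if necessary, let $\chi_1,\dots,\chi_j$ be Boolean formulas describing distinct colours other than $\mathsf P$. The associated *path formula* is
$$\beta=\hat O_1\bigl(\chi_1\wedge\hat O_2(\chi_2\wedge\dots\wedge\hat O_j\chi_j)\bigr).$$
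Let $S_\beta$ be the path rooted at one end, with labels $\ell(O_1),\dots,\ell(O_j)$ and these colours.

**Lemma 4.1.** *Whp the following holds. If $S_\beta$ is safe, then $\beta$ is true at all states. If $S_\beta$ is unsafe, then $\beta$ is false at all typical states of colour $\mathsf P$.*

*Proof.* Take $N>j$. The first claim follows from Lemma 3.14. Suppose $\beta$ holds at a typical state of colour $\mathsf P$. The colours force its witnesses to form a path without repeated states, and this path is safe by typicality. Its labels include the corresponding labels of $S_\beta$. Lowering weights preserves safety, so $S_\beta$ is safe. ∎

**Theorem 4.2.** *The critical rates of the eight languages are as follows.*

| Languages | Critical rates |
|---|---|
| $\mathcal{EL}$, $\mathcal{ELC}$ | $\{\frac12\}$ |
| $\mathcal{ELD}$, $\mathcal{ELCD}$ | $\mathbb Q\cap[\frac12,\,1-2^{-k}]$ |
| $\mathcal{ELF}$, $\mathcal{ELCF}$ | $\mathbb Q\cap[2^{-k},\,\frac12]$ |
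| $\mathcal{ELDF}$, $\mathcal{ELCDF}$ | $\mathbb Q\cap[2^{-k},\,1-2^{-k}]$ |

*Proof.* Let $\theta_-$ and $\theta_+$ be the least and greatest shares of the basic operators of the language. We show that the critical rates are the rationals in $[\theta_-,\theta_+]$. Irrational rates are excluded by Theorem 3.18.

*Case $\rho<\theta_-$.* By a first moment estimate, whp no basic operator accesses any state from state 1, except for state 1 itself in the reflexive case. Each formula then has the truth value it has in a fixed one-state model.

*Case $\rho>\theta_+$.* Whp the labels of all basic operators of the language are light. A single light edge is a safe branch. By Lemma 3.14, every operator, including $C_G$, accesses states of all colours from every state. For Boolean $\chi$, the formula $O\chi$ is then true everywhere if $\chi$ is a tautology, and false everywhere otherwise. By induction, each formula is whp equivalent to a fixed Boolean formula.

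*Case $\rho$ is a share.* Example 2.4 shows that $\rho$ is critical.

*Case $\rho$ is rational and lies strictly between consecutive shares $\theta<\theta'$.* In each of the languages, $\theta'\le2\theta$. Define $y_0=0$ and
$$y_{i+1}=\begin{cases}y_i+\rho-\theta'&\text{if this is nonnegative,}\\ y_i+\rho-\theta&\text{otherwise.}\end{cases}$$
Then $0\le y_i<\theta'-\theta<\rho$, and $y_i\equiv i(\rho-\theta)$ modulo $\theta'-\theta$. As these numbers are rational, there is a least $j\ge1$ with $y_j=0$. For $1\le i\le j$, choose an operator $O_i$ whose share was used in the step from $y_{i-1}$ to $y_i$. Let $\beta$ be the resulting path formula.

Whp the segment of $S_\beta$ between positions $i\le i'$ has
$$\delta=(\rho+y_{i'}-y_i+o(1))m>0.$$
Whp the initial segment of length $i$, for $0<i<j$, has gain $(y_i+o(1))m>0$. So whp $S_\beta$ is safe exactly when
$$g(S_\beta)=jL-\sum_iw(\ell(O_i))>0.$$
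This variable has mean $y_jm+o(\sqrt m)=o(\sqrt m)$. Its random part is a sum of $m$ independent copies of a nonconstant variable. The central limit theorem and Lemma 4.1 give $\mu_\rho(\beta)=\frac12$. ∎

The zero–one law for validity also fails at each rate in the table. By Lemma 4.1, the formula $\bigwedge\mathsf P\to\beta$ is valid in $M$ with limiting probability $\frac12$, where we take a path of one edge if $\rho$ is a share.

### 4.2 A transcendental limit

**Proposition 4.3.** *Let $a\ne b$ be agents, and put $\tau=\frac12+\frac1{2\pi}\arctan\frac12$. The number $\tau$ is transcendental. If $\beta$ is a path formula for $K_a,K_a,K_b$, then $\mu_{1/2}(\neg\beta)=\tau$. In the plain case, also*
$$\mu_{1/2}(K_aK_aK_b\,p)=\tau.$$

*Proof.* Put $g_a=L-|C(a)|$ and $g_b=L-|C(b)|$. After division by $\sqrt m/2$, these converge to independent standard normal variables. Whp every segment of $S_\beta$ has $\delta=L+o(m)>0$. So whp $S_\beta$ is safe exactly when
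$$g_a>0\quad\text{and}\quad2g_a+g_b>0.\tag{6}$$
These inequalities define a sector of angle $\pi-\arctan\frac12$. Their probability tends to $1-\tau$, and Lemma 4.1 gives $\mu_{1/2}(\neg\beta)=\tau$.

Now consider the plain case. If (6) holds, Lemma 3.14 whp provides a path refuting $K_aK_aK_bp$. Conversely, suppose the formula is false at state 1 and that this state is typical. Lift a refuting walk of three steps to $\tilde M_1$. The branches formed by its edges are safe, so its first step gives $g_a>0$. There are three possibilities.

- The walk does not backtrack. Then $2g_a+g_b>0$.
- Its second step returns to the root. Then the third step gives $g_b>0$.
- Only its third step backtracks. Then the second label includes $\ell(K_b)$, so $g_a+g_b>0$.

In each case (6) follows.

Finally, put $\omega=\arctan\frac12$. The number $e^{2i\omega}=(3+4i)/5$ is not an algebraic integer, and hence not a root of unity. So $2\omega/\pi$ is irrational. By the Gelfond–Schneider theorem [12], $e^{i\pi z}$ is transcendental whenever $z$ is algebraic and irrational. Since $e^{2i\omega}$ is algebraic, $2\omega/\pi$ is transcendental, and so is $\tau$. ∎

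## 5 Conclusion

In a large random similarity model, the truth of a formula at a typical state of a given colour is decided by finitely many linear inequalities. These compare the logarithm of the number of states with the cell sizes of the Venn diagram of the agents' abilities. A convergence law follows at every rate, and the critical rates of distributed and field knowledge are mirror images of each other.

Three questions remain. For validity in the model, Theorem 4.2 gives rates at which the zero–one law fails, but we have not listed all of them. Our procedure for finding the inequalities is effective, but we have not determined the complexity of that problem. Finally, if each ability is required to induce an equivalence relation, the edges are no longer independent and the counting in Section 3.3 does not apply. We do not know whether convergence holds in that setting.

## A Proof of Lemma 3.6

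Let $B$ be a branch with root $r$, and let $\Gamma\subseteq\Sigma$. Define *$\Gamma$-truth* in $B$ as follows. At $r$, exactly the members of $\Gamma$ are true. At other nodes the usual clauses apply, with one exception: at a node joined to $r$ by a $G$-walk, $C_G\chi$ has the value that it has at $r$.

Say that $B$ *refutes* $O\chi\in\Sigma$ *under* $\Gamma$ if $\chi$ is $\Gamma$-false at some node that $O$ accesses from $r$ within $B$. The *kind* of $B$ is the function sending each $\Gamma$ to the set of formulas refuted under it. There are at most $(2^d)^{2^d}=\kappa$ kinds.

Two facts follow by induction on formulas.

1. Whether $B$ refutes $O\chi$ under $\Gamma$ depends on $\Gamma$ only through the subformulas of $\chi$ that it contains.
2. If $B$ is attached to a graph at $v$, and $\Gamma$ is the set of members of $\Sigma$ true at $v$ in the resulting graph, then $\Gamma$-truth in $B$ coincides with truth in that graph.

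For the case $C_G\chi$ of the second fact, note that nodes joined by a $G$-walk access the same nodes. A node of $B$ that is not so joined to $r$ accesses only nodes of $B$.

Now let $X_1$ and $X_2$ be the two graphs of the lemma. We show by induction on formulas that they agree on $X$. Only the modal cases need an argument. In either graph, evaluate each attached branch under the set of formulas true at its root. By the second fact:

- $[\ell]\chi$ fails at $v\in X$ iff $\chi$ fails at a node accessed from $v$ within $X$, or a branch attached at $v$ refutes $[\ell]\chi$;
- $C_G\chi$ fails at $v\in X$ iff $\chi$ fails at a node accessed from $v$ within $X$, or $C_G\chi$ is refuted by a branch attached at $v$ or at such a node.

By the induction hypothesis, the first fact and the assumption on kinds, these conditions are the same in $X_1$ and $X_2$. ∎

## B Proofs of the Moment Estimates

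Throughout this appendix, $q=\lceil2L\rceil$, so that $2^{-q}\le n^{-2}$.

**Proof of Lemma 3.11.** Condition on the heavy edges and their labels, and assume that they satisfy Lemma 3.9. The other labels remain independent, and each equals a given light label $\ell$ with probability $O(2^{-w(\ell)})$. There are at most $L^2$ edges between two islands or within one. A fixed choice of islands is therefore a copy with probability at most $\prod_eO(L^22^{-w(e)})$. There are at most $\prod_uL2^{\delta(P_u)}$ choices, so Markov's inequality gives clause 1.

For clause 2 we use high moments, as in [7]. Let $Y$ count the copies with $I_r=I$, and put $\eta=\delta(H)-\min_{J\ni r}\delta(J)$. Expand $\mathbb EY^q$ as a sum over sequences $f_1,\dots,f_q$ of injective choices of islands.

Let $J^{(i)}$ be the set of nodes that $f_i$ sends to $I$ or to an island used by an earlier choice. If $f_i$ is a copy, then in particular the edges of $H$ not inside $J^{(i)}$ have suitable distinct images in $M$. This weaker event concerns only edges among the islands of $f_i$ that meet an island first used by $f_i$, other than $I$. The $q$ weaker events are therefore independent.

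Given $f_1,\dots,f_{i-1}$, the sum over $f_i$ of the probability of the $i$th event is at most
$$\sum_{J\ni r}(2Nq)^{|J|}\prod_{u\notin J}L2^{\delta(P_u)}\prod_{e\text{ not inside }J}O(L^22^{-w(e)})\ \le\ \Lambda2^\eta.$$
Hence $\mathbb EY^q\le(\Lambda2^\eta)^q$, and with this value of $\Lambda$ we get $\Pr[Y>2\Lambda2^\eta]\le2^{-q}$. Take a union bound over at most $n$ islands and boundedly many pairs $(H,r)$. ∎

**Proof of Lemma 3.14.** Here we condition only on $C$. Fix $S$ and $s$. Among the other states, choose $q$ disjoint blocks of size $n'=\lfloor(n-1)/q\rfloor$. Let $Y$ count the embeddings at $s$ whose non-root nodes lie in a given block. By (1),
$$\mathbb EY=\Theta\Bigl((n')^{|S|-1}\prod_{e\in S}2^{-w(e)}\Bigr)\ge2^{g(S)}/\Lambda.$$

Two potential embeddings that share only $s$ give independent events. Otherwise their common nodes and edges correspond to a subforest $R$ of $S$ containing the root and at least one other node. Pairs with a given form of overlap contribute at most $\Lambda2^{L-\delta(R)}(\mathbb EY)^2$ to the variance.

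Let $R_0$ be the component of the root in $R$, and let $R_1,R_2,\dots$ be the other components. By safety and regularity,
$$\delta(R)-L=g(R_0)+\sum_{i\ge1}\delta(R_i)\ge\gamma.$$
So $\operatorname{Var}Y=o((\mathbb EY)^2)$. For large $n$, Chebyshev's inequality gives $Y\ge\frac12\mathbb EY$ with probability at least $\frac12$.

The blocks are independent, so all of them fail with probability at most $2^{-q}$. A union bound over $s$ and $S$ finishes the proof. ∎
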